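\documentclass[12pt]{article}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Q}{\mathcal{Q}}

\title{Log-Lipschitz Divergences and Robust Location Estimation: How Close Can a Divergence Come to Hampel's Bound?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hampel's bound describes the best compromise between efficiency and gross error sensitivity. In more than one dimension, however, the estimating equation that attains it need not come from any divergence. We study the resulting loss in location families on $\R^d$ with finite Fisher information and a finite logarithmic moment. We construct a Bregman divergence with one tuning parameter, which needs no smoothing of the data. In information-standardized coordinates its estimator approaches Hampel's bound as the total excess variance tends to zero, uniformly over these families and over $d$. For densities with an irreducible symmetry group we obtain an exact answer. If some estimator has efficiency $\eta<1$ and sensitivity $\gamma$, then ours can be tuned to have sensitivity at most $\Pi\gamma$ and efficiency at least $\eta/\Pi^2$, where $\Pi>1$ solves $\Pi e^{1-\Pi}=\sqrt\eta$. For every $d\ge2$, no regular additive criterion that is invariant under rigid motions can guarantee a smaller factor than $\Pi$. Divergences that downweight by a function of the density cannot guarantee any finite factor.
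\end{abstract}

\section{Introduction}

A robust estimator defined by a divergence has advantages over one defined only by an estimating equation. The objective function chooses among multiple roots, and its differences provide test statistics. Bregman divergences are especially convenient, since their objective function is a sample mean. The best known example is the density power divergence (DPD) of \citet{bhhj}.

\citet{source} set out to improve the compromise between efficiency and robustness that the DPD offers. Their method is to design the downweighting of the score first and to reconstruct a divergence from it afterwards, and it leads to the $\phi$-DPD family. Further families with the same aim were proposed by \citet{pb} and \citet{smb}. More recently, \citet{rbgb} optimized the variance under a breakdown constraint within the generalized alpha-beta family. These works compare divergences with one another. They leave open how close a divergence can come to the best of all estimators, and which divergence comes closest.

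When robustness is measured by the gross error sensitivity, the best estimator is known. It solves Hampel's problem, and is obtained by clipping the length of the standardized score \citep[Chapter 4]{hrrs}. But this downweighting cannot in general be reconstructed into a divergence, because a clipped gradient need not be a gradient. We determine what this obstruction costs in the location model, assuming finite Fisher information and a finite logarithmic moment.

Our divergence replaces each model density by its best approximation, in the sense of likelihood, among densities whose logarithm is $L$-Lipschitz. We prove that the resulting estimator retains at least $E\min(|u|,L)^2$ of the total Fisher information $E|u|^2$, where $u$ is the score (Theorem~\ref{t:asy}). No constant is lost, whatever the dimension or the shape of the density. It follows that the estimator nearly attains Hampel's bound when the total excess variance is small (Theorem~\ref{t:gen}).

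For densities with an irreducible symmetry group we find the exact worst-case price. Any estimator of efficiency $\eta$ is matched in sensitivity up to an explicit factor $\Pi(\eta)$, with a controlled loss of efficiency (Theorem~\ref{t:up}). In every dimension $d\geq2$, no regular additive criterion that is invariant under rigid motions can guarantee a smaller factor (Theorem~\ref{t:low}). The factor is about $1.10$ at $99\%$ efficiency and $1.24$ at $95\%$, and it grows like $\frac12\log(1/\eta)$ as $\eta\to0$. For downweighting by a function of the density, which covers the DPD and the $\phi$-DPD, the corresponding factor is infinite (Theorem~\ref{t:sep}).

Several ingredients come from earlier work. Deriving a proper score from a constrained decision problem is standard \citep{gd}. Likelihood projections on log-concave densities were studied by \citet{dss}, and \citet{fkxs} found the most efficient convex loss by projecting the score. The inequality in Theorem~\ref{t:proj}(a) is the basic property of reverse information projections \citep{li,ghk}. Theorem~\ref{t:proj}(b) parallels a familiar property of Kantorovich potentials \citep{eg}. That such projections do not increase gradient energies is a theme of \citet{bs} and \citet{dmsv}. Our approximation plays the role of the Lipschitz truncation of \citet{af}, whose constants depend on the dimension. \citet{bdkpr} use Lipschitz constraints to build divergences of a different kind. Finally, \citet{dfz} found a gap between losses and estimating equations for semiparametric efficiency.

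\section{The Bregman Divergence}

Let $\Phi$ be a convex functional on densities, and let $S(\cdot,f)$ be a subgradient of $\Phi$ at $f$. The associated Bregman divergence is
\begin{equation}
D(g,f)=\Phi(g)-\Phi(f)-\int S(x,f)\{g(x)-f(x)\}\,dx ;
\label{e:breg}
\end{equation}
see \citet{gr}. Given a sample $X_1,\dots,X_n$, the minimum divergence estimator maximizes $\sum_iS(X_i,f_\theta)$.

The divergence is called \emph{separable} if $\Phi(f)=\int B(f)$. In that case $S(x,f)=B'(f(x))$, and the estimating equation multiplies the score by $w(f_\theta(x))$, where $w(t)=tB''(t)$. The DPD has $w(t)\propto t^\alpha$. The logarithmic $\phi$-DPD has $w(t)\propto t^{1+\beta}\log(1+c/t)$ for a constant $c>0$.

\subsection{The Location Model and Hampel's Bound}

Throughout, $f_\theta(x)=f(x-\theta)$ with $x,\theta\in\R^d$, where $f$ is a known density. The symbol $E$ denotes expectation under $f$, $|\cdot|$ is the Euclidean norm, and $\preceq$ is the usual order on symmetric matrices. We use the following conditions.

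\vspace{0.1in}
\noindent (A1) $E\log(1+|X|)<\infty$.

\vspace{0.1in}
\noindent (A2) $f$ is weakly differentiable, and the score $u=-\nabla f/f$ satisfies $E|u|^2<\infty$.

\vspace{0.1in}
\noindent The Fisher information $\I=Euu^T$ is then positive definite, and $\nabla f$ is integrable.

By an \emph{influence function} we mean a square integrable $\psi:\R^d\to\R^d$ with
\[
E\psi=0,\qquad E\psi u^T=I_d.
\]
The influence function of every regular asymptotically linear estimator satisfies these equations. Its asymptotic covariance, efficiency and gross error sensitivity are
\[
V(\psi)=E\psi\psi^T,\qquad \eff(\psi)=\frac{\tr\I^{-1}}{\tr V(\psi)},\qquad
\gamma^*(\psi)=\esssup_{f(x)>0}|\psi(x)|.
\]
Hampel's problem is to maximize $\eff(\psi)$ subject to $\gamma^*(\psi)\le\gamma$. Its solution has the form $(Au-b)\min\{1,\gamma/|Au-b|\}$. We shall compare our estimator with an arbitrary $\psi$, and hence in particular with this solution.

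\section{A New Divergence}

\subsection{Choosing the Convex Functional}

The sensitivity of a location estimator is governed by the slope of its criterion, so we constrain the slope directly. For $L>0$, let $\Q_L$ be the set of positive densities $q$ on $\R^d$ such that
\[
|\log q(x)-\log q(y)|\le L|x-y|\quad\text{for all }x,y.
\]
Define
\begin{equation}
\Phi_L(f)=\sup_{q\in\Q_L}\int f\log q .
\label{e:phi}
\end{equation}
This functional is convex, being a supremum of linear functionals.

\begin{thm}\label{t:proj}
Under (A1) the following hold.

\noindent (a) The supremum in Eq.~\ref{e:phi} is finite and is attained by a unique $f^L\in\Q_L$. Moreover, $E\{q(X)/f^L(X)\}\le1$ for every $q\in\Q_L$.

\noindent (b) For almost every $x$, either $f^L(x)=f(x)$ or $|\nabla\log f^L(x)|=L$.
\end{thm}

Thus $\log f^L$ is a subgradient of $\Phi_L$ at $f$, and Eq.~\ref{e:breg} becomes
\begin{equation}
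D_L(g,f)=\int g\log\frac{g^L}{f^L}\in[0,\infty].
\end{equation}
We call $D_L$ the \emph{log-Lipschitz divergence} (LLD). Its definition does not involve the model. By uniqueness, the map $f\mapsto f^L$ commutes with translations and orthogonal transformations.

Uniqueness also shows that $D_L(g,f)=0$ exactly when $g^L=f^L$. So the LLD distinguishes the members of any location family, although it does not distinguish all pairs of densities.

\subsection{Asymptotic Properties and the Influence Function}

Write $\rho=\log f^L$. The minimum LLD estimator $\hat\theta_n$ is a measurable maximizer of $\sum_i\rho(X_i-\theta)$. Put
\[
\varphi=-\nabla\rho,\qquad J=E\varphi u^T,\qquad K=E\varphi\varphi^T.
\]
The function $\varphi$ exists almost everywhere, and $|\varphi|\le L$.

\begin{thm}\label{t:asy}
Under (A1) and (A2) the following hold for every $L>0$.

\noindent (a) The matrix $J$ is symmetric and positive definite, and $\psi_L=J^{-1}\varphi$ is an influence function. For i.i.d.\ observations from $f_\theta$,
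\[
\sqrt n(\hat\theta_n-\theta)=n^{-1/2}\sum_{i=1}^n\psi_L(X_i-\theta)+o_P(1).
\]

\noindent (b) We have
\begin{equation}
K\preceq J\preceq\I,\qquad \tr K\ge E\min(|u|,L)^2 .
\label{e:key}
\end{equation}
The matrix $K$ is positive definite, and
\begin{equation}
V(\psi_L)\preceq K^{-1},\qquad \gamma^*(\psi_L)\le L/\lambda_{\min}(K).
\label{e:cons}
\end{equation}
\end{thm}

As an example, let $f$ be the standard normal density on the line. Fix $r>0$ and put $L=f(r)/\int_r^\infty f$, so that $L>r$. Then $f^L$ equals $f$ on $[-r,r]$ and equals $f(r)e^{-L(|x|-r)}$ outside this interval.

To check this, call the stated density $q_0$ and take any $q\in\Q_L$. On $[r,\infty)$ the ratio $q/q_0$ is nondecreasing, while $f-q_0$ has integral zero and changes sign once, from positive to negative. The other tail is similar. Hence $\int(q/q_0)(f-q_0)\le0$, and Jensen's inequality gives $q_0=f^L$.

At $r=1$ the efficiency is $93.7\%$ and the sensitivity is $1.63$. At the same efficiency Hampel's bound is $1.57$, and the DPD gives $1.68$.

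\subsection{The Breakdown Point under the Location Model}

\begin{thm}\label{t:bp}
Suppose that $f(x)\le Ce^{-L|x|}$ for some $C$. If fewer than half of the points of a sample are replaced by arbitrary values, then $\hat\theta_n$ stays in a bounded set that does not depend on those values. Its asymptotic breakdown point is therefore $1/2$.
\end{thm}

\section{The LLD versus the Best Estimator}

\subsection{General Densities}

In this subsection the coordinates are chosen so that $\I=I_d$. A linear transformation always achieves this, and $\gamma^*$ then becomes the information-standardized sensitivity. The total excess variance of $\psi$ is $\tr V(\psi)-d$.

\begin{thm}\label{t:gen}
Assume (A1), (A2) and $\I=I_d$. Let $\psi$ be an influence function with $\gamma^*(\psi)\le\gamma<\infty$.

\noindent (a) Suppose that $\tr V(\psi)\le d+\delta$, and let $0<\delta<\Delta<1$. For $L=\gamma(1-\delta/\Delta)^{-1/2}$,
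\[
\tr V(\psi_L)\le d+\frac{\Delta}{1-\Delta},\qquad
\gamma^*(\psi_L)\le\frac{\gamma}{(1-\Delta)\sqrt{1-\delta/\Delta}} .
\]

\noindent (b) Suppose that $V(\psi)\preceq\eta^{-1}I_d$ for some $\eta>0$. For $L=2\sqrt d\,\gamma$,
\[
V(\psi_L)\preceq4\eta^{-1}I_d,\qquad \gamma^*(\psi_L)\le8\sqrt d\,\gamma/\eta .
\]
\end{thm}

For small $\delta$, the choice $\Delta=2\delta$ multiplies the excess variance by at most about $2$ and the sensitivity by at most about $\sqrt2$. With $\Delta=\sqrt\delta$, the excess variance still tends to zero with $\delta$, and the factor in the sensitivity tends to one. The bounds in part (a) depend neither on $f$ nor on $d$.

\subsection{The Exact Price of a Divergence}

For the exact result we add a symmetry condition.

\vspace{0.1in}
\noindent (A3) $f$ is invariant under a group of orthogonal matrices that acts irreducibly on $\R^d$.

\vspace{0.1in}
\noindent This condition is no restriction when $d=1$. It holds whenever $f$ is unchanged by permutations and sign changes of the coordinates, for example when the coordinates are i.i.d.\ and symmetric.

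For $0<\eta<1$, let $\Pi(\eta)$ be the unique root in $(1,\infty)$ of
\begin{equation}
\Pi\, e^{1-\Pi}=\sqrt\eta .
\label{e:pi}
\end{equation}

\begin{thm}\label{t:up}
Assume (A1)--(A3), and let $0<\eta'<\eta<1$. Let $\psi$ be an influence function with $\eff(\psi)\ge\eta$ and $\gamma^*(\psi)\le\gamma<\infty$. Then there is an $L>0$ such that
\begin{equation}
\eff(\psi_L)\ge\eta',\qquad
\gamma^*(\psi_L)\le\frac{\log(1/\eta')}{2\big(1-\sqrt{\eta'/\eta}\big)}\,\gamma .
\label{e:up}
\end{equation}
For $\eta'=\eta/\Pi(\eta)^2$ the last bound equals $\Pi(\eta)\gamma$.
\end{thm}

For example, against any competitor with $99\%$ efficiency, the LLD can achieve $95\%$ efficiency with a sensitivity that is at most $26\%$ larger.

We now show that $\Pi(\eta)$ cannot be improved, even by a criterion designed for the given $f$. Consider estimators that maximize $\sum_i\ell(X_i,\theta)$. We call $\ell$ a \emph{regular criterion} if it satisfies the following conditions.

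\vspace{0.1in}
\noindent (C1) $\ell$ is Borel measurable, and is locally Lipschitz in $\theta$ for each $x$.

\vspace{0.1in}
\noindent (C2) For almost every $\theta$ we have $E_\theta\nabla_\theta\ell(X,\theta)=0$, and the matrix
\[
J_\ell(\theta)=E_\theta\{\nabla_\theta\ell(X,\theta)\,u(X-\theta)^T\}
\]
is symmetric and positive definite.

\vspace{0.1in}
\noindent (C3) $\tr J_\ell(\theta)$ is bounded by a polynomial in $|\theta|$.

\vspace{0.1in}
\noindent For a smooth criterion, (C2) says that the true parameter is a nondegenerate local maximum of the expected criterion. Condition (C3) is automatic if $\ell$ depends only on $x-\theta$.

The influence function of such an estimator is $J_\ell(\theta)^{-1}\nabla_\theta\ell(x,\theta)$. Let $\gamma^*(\ell)$ be the essential supremum of its norm over $\{(x,\theta):f_\theta(x)>0\}$. We call $\ell$ \emph{isotropic} if $J_\ell(\theta)$ is a multiple of the identity for almost every $\theta$. Under (A3), a regular criterion $\ell(x,\theta)=S(x,f_\theta)$ is isotropic whenever $S$ is invariant under rigid motions, including reflections. This covers the LLD and all separable Bregman divergences.

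\begin{thm}\label{t:low}
Let $d\ge2$, $0<\eta<1$ and $0<\Pi'<\Pi(\eta)$. There exist a smooth compactly supported density $f$ satisfying (A1)--(A3) and a bounded Lipschitz influence function $\psi$ with $\eff(\psi)\ge\eta$ such that
\begin{align*}
\gamma^*(\ell)&\ge\Pi'\,\gamma^*(\psi)&&\text{for every isotropic regular criterion }\ell,\\
\gamma^*(\ell)&\ge d^{-1/2}\,\Pi'\,\gamma^*(\psi)&&\text{for every regular criterion }\ell.
\end{align*}
\end{thm}

Theorems~\ref{t:up} and~\ref{t:low} together give, for every $d\ge2$,
\begin{equation}
\sup_{f}\ \sup_{\psi:\,\eff(\psi)\ge\eta}\ \inf_{\ell}\ \frac{\gamma^*(\ell)}{\gamma^*(\psi)}=\Pi(\eta).
\label{e:minimax}
\end{equation}
Here $f$ ranges over the densities satisfying (A1)--(A3), $\psi$ over the bounded influence functions, and $\ell$ over the isotropic regular criteria. The value is unchanged if $\ell$ is restricted to the LLD family.

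Eq.~\ref{e:pi} gives $\Pi(\eta)\sim\frac12\log(1/\eta)$ as $\eta\to0$. Hence, already in the plane and without any isotropy requirement, an estimating equation can be less sensitive than every regular criterion by an arbitrarily large factor.

\subsection{The LLD versus Density Downweighting}

Under (A3), a separable divergence with weight $w\ge0$ has influence function
\[
\psi_w=\frac{d\,w(f)\,u}{E\{w(f)|u|^2\}},
\]
provided that the denominator is finite and positive. These estimators admit no bound like Eq.~\ref{e:up}, even if $w$ is chosen with knowledge of $f$.

\begin{thm}\label{t:sep}
Let $d\ge1$, $0<\eta<1$ and $R>0$. There exist a smooth density $f$ satisfying (A1)--(A3) and an $L>0$ such that $\eff(\psi_L)\ge\eta$ and $\gamma^*(\psi_w)\ge R\,\gamma^*(\psi_L)$ for every such weight $w$.
\end{thm}

\section{Hypothesis Testing using the LLD}

Divergence difference statistics generally have weighted chi-squared limits. \citet{source} point out that the critical values of these limits are awkward to compute. For the LLD and a simple null hypothesis, ordinary chi-squared critical values are asymptotically conservative.

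\begin{thm}\label{t:test}
Assume (A1) and (A2). Under $H_0:\theta=\theta_0$, the statistic
\[
2\sum_{i=1}^n\{\rho(X_i-\hat\theta_n)-\rho(X_i-\theta_0)\}
\]
converges in distribution to $\sum_{j=1}^d\lambda_jZ_j^2$, where the $Z_j$ are independent standard normal variables and $0<\lambda_j\le1$. In the setting of Theorem~\ref{t:gen}(a), $\lambda_j\ge1-\Delta$ for every $j$.
\end{thm}

\section{Summary}

We have constructed a Bregman divergence that limits the slope of the log density. In location models with finite Fisher information and a finite logarithmic moment, it approaches Hampel's bound uniformly as the total excess variance tends to zero. For densities satisfying (A3) in dimension $d\geq2$, its worst-case loss of sensitivity is exactly $\Pi(\eta)$, the smallest possible for isotropic regular criteria. Separable divergences admit no finite guarantee of this kind.

\begin{remark}
The results concern location models with known $f$. We do not know whether the dependence on $d$ in Theorem~\ref{t:gen}(b) is necessary. Without the isotropy requirement, we have located the value in Eq.~\ref{e:minimax} only between $d^{-1/2}\Pi(\eta)$ and $\Pi(\eta)$. The sharpness claim concerns the sensitivity factor, and not the accompanying efficiency $\eta/\Pi(\eta)^2$.
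\end{remark}

\section{Proof of Theorems}

\subsection*{Proof of Theorem \ref{t:proj}}
\begin{proof}
(a) A positive density belongs to $\Q_L$ exactly when $q(x)\le e^{L|x-y|}q(y)$ for all $x,y$. Hence $\Q_L$ is convex. Integrating over $|y-x|\le1$ gives $q(x)\le c\int_{|y-x|\le1}q(y)\,dy$ with $c=c(d,L)$. So $q\le c$, and $q(x)\to0$ as $|x|\to\infty$.

The density proportional to $\{(d+1)/L+|x|\}^{-d-1}$ lies in $\Q_L$, so (A1) implies that $\Phi_L(f)$ is finite. Let $q_n$ be a maximizing sequence. The numbers $\log q_n(0)$ are bounded below, since otherwise Fatou's lemma applied to $\log(c/q_n)\geq0$ would give $E\log q_n\to-\infty$ along a subsequence. By the Arzel\`a--Ascoli theorem, a subsequence of $\log q_n$ converges locally uniformly to an $L$-Lipschitz function $\rho$. Fatou's lemma gives $\int e^\rho\le1$ and $E\rho\ge\Phi_L(f)$. If the integral were smaller than one, normalizing $e^\rho$ would give a value above $\Phi_L(f)$. So $e^\rho$ is a maximizer.

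Two maximizers $q_1,q_2$ agree $f$-almost everywhere, by strict concavity of the logarithm. Then $\log\min(q_1,q_2)$ is $L$-Lipschitz with expectation $\Phi_L(f)$. The same normalization argument gives $\int\min(q_1,q_2)=1$, and so $q_1=q_2$.

For $q\in\Q_L$ and $0<t\le1/2$, comparison with $(1-t)f^L+tq$ gives
\[
E\big[t^{-1}\log\{1+t(q/f^L-1)\}\big]\le0 .
\]
The integrand is at least $-2\log2$, and it increases to $q/f^L-1$ as $t\downarrow0$. Monotone convergence proves (a).

We record a consequence. Let $\tilde\rho$ be $L$-Lipschitz with $\tilde\rho-\rho$ bounded above. Taking $q\propto e^{\tilde\rho}$ in (a) yields
\begin{equation}
\int\big(e^{\tilde\rho-\rho}-1\big)(f-f^L)\le0 .
\label{e:var}
\end{equation}

(b) For $\epsilon>0$, let $F_\epsilon$ be the closed set of points $x$ such that
\[
|\rho(y)-\rho(x)|\le L|y-x|-\epsilon\min(|y-x|,1)\quad\text{for all }y.
\]
Suppose that $\rho$ is differentiable at $x$ and $|\nabla\rho(x)|<L$. Then there are $s>0$ and $0<r\le1$ with $|\rho(y)-\rho(x)|\le(L-s)|y-x|$ for $|y-x|\le r$. For more distant $y$, pass through the point at distance $r$ from $x$ on the segment to $y$. This gives the bound $L|y-x|-sr$, and so $x\in F_{sr}$. By Rademacher's theorem, it now suffices to prove that $f=f^L$ almost everywhere on each $F_\epsilon$.

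Let $F\subset F_\epsilon$ be compact and nonempty. For $0<t<\epsilon$ define
\[
\rho_t(y)=\max\Big[\rho(y),\ \max_{x\in F}\{\rho(x)+t-L|y-x|\}\Big].
\]
This function is $L$-Lipschitz, and $0\le\rho_t-\rho\le t$. The difference equals $t$ on $F$, and it vanishes at distance at least $t/\epsilon$ from $F$. Insert $\rho_t$ in Eq.~\ref{e:var}, divide by $t$ and let $t\downarrow0$. Dominated convergence gives $\int_F(f-f^L)\le0$.

The function $\min[\rho(y),\min_{x\in F}\{\rho(x)-t+L|y-x|\}]$ gives the reverse inequality in the same way. Since $F$ is an arbitrary compact subset of $F_\epsilon$, part (b) follows.
\end{proof}

\subsection*{Proof of Theorem \ref{t:asy}}
\begin{proof}
(a) For a density $p$ with integrable weak gradient, put
\[
M_p(\theta)=\int\{\rho(x-\theta)-\rho(x)\}p(x)\,dx.
\]
Dominated convergence gives $\nabla M_p(\theta)=\int\varphi(x)p(x+\theta)\,dx$. Since $\varphi$ is bounded and $\nabla p$ is integrable, $M_p$ is twice continuously differentiable, with Hessian $\int\varphi(x)\nabla p(x+\theta)^Tdx$. In particular the Hessian of $M_f$ at zero is $-J$, so $J$ is symmetric.

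All translates of $f^L$ lie in $\Q_L$, and they are distinct. By Theorem~\ref{t:proj}(a), zero is the unique maximizer of $M_f$. Hence $E\varphi=0$ and
\begin{equation}
M_f(\theta)=-\tfrac12\theta^TJ\theta+o(|\theta|^2).
\label{e:taylor}
\end{equation}
Take $\tilde\rho=(1-t)\rho+t\rho(\cdot-\theta)$ in Eq.~\ref{e:var}, divide by $t$ and let $t\downarrow0$. This gives $M_f(\theta)\le M_{f^L}(\theta)$, with equality at zero. Comparing Hessians, we obtain $J\succeq\int\varphi\varphi^Tf^L$. The last matrix is positive definite, because a positive integrable function cannot be constant in a fixed direction.

The function $\rho$ is continuous and bounded above, tends to $-\infty$ at infinity, and has finite expectation. So $\hat\theta_n$ exists. It is consistent by Wald's theorem \citep[Theorem 5.14]{vdv}, applied on the one-point compactification of $\R^d$.

Theorem 5.23 of \citet{vdv} gives the stated expansion for a consistent maximizer under three conditions. The criterion must be Lipschitz in $\theta$ with a square integrable constant. It must be almost surely differentiable at the true value. Its expectation must have a second order expansion there with a nonsingular Hessian. All three conditions hold here.

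(b) Fix $a\in\R^d$ and let $Y_t=\rho(X-ta)-\rho(X)$ for $t>0$. Then $|Y_t|\le Lt|a|$, and $Y_t/t\to a^T\varphi(X)$ almost surely as $t\downarrow0$. Theorem~\ref{t:proj}(a) with $q=f^L(\cdot-ta)$, together with Eq.~\ref{e:taylor}, gives
\[
0\ge E(e^{Y_t}-1)=EY_t+\tfrac12EY_t^2+O(t^3)=\tfrac12t^2\,a^T(K-J)a+o(t^2).
\]
Thus $K\preceq J$. By the Cauchy--Schwarz inequality,
\[
(a^TJa)^2\le(a^TKa)(a^T\I a)\le(a^TJa)(a^T\I a).
\]
So $K$ is positive definite and $J\preceq\I$.

Two weakly differentiable functions have equal gradients almost everywhere on the set where they agree. Theorem~\ref{t:proj}(b) therefore shows that, almost surely under $f$,
\begin{equation}
\varphi=u\quad\text{or}\quad|\varphi|=L.
\label{e:dich}
\end{equation}
In both cases $|\varphi|\ge\min(|u|,L)$, which completes Eq.~\ref{e:key}. Finally, $V(\psi_L)=J^{-1}KJ^{-1}\preceq J^{-1}\preceq K^{-1}$, and $|\psi_L|\le L/\lambda_{\min}(J)\le L/\lambda_{\min}(K)$.
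\end{proof}

\subsection*{Proof of Theorem \ref{t:bp}}
\begin{proof}
The hypothesis implies (A1). Take $\tilde\rho(x)=\min\{\rho(x),\log C-L|x|\}$ in Eq.~\ref{e:var}. Where $\tilde\rho<\rho$ we have $f^L>f$, so the integrand is positive there. It is zero elsewhere. Hence $\rho(x)\le\log C-L|x|$ everywhere.

Suppose that $m<n/2$ points are replaced. The objective at $\theta$ minus the objective at zero is at most
\[
\sum_{i\text{ retained}}\{\log C+L|X_i|-\rho(X_i)\}-(n-m)L|\theta|+mL|\theta|.
\]
This is negative outside a ball that depends only on the original sample.
\end{proof}

\subsection*{Proof of Theorem \ref{t:gen}}
\begin{proof}
(a) Since $E\psi^Tu=E|u|^2=d$,
\[
E(|u|-\gamma)_+^2\le E|\psi-u|^2=\tr V(\psi)-d\le\delta.
\]
For every real $t$,
\[
L^2(t-\gamma)^2-(L^2-\gamma^2)(t^2-L^2)=(\gamma t-L^2)^2\ge0.
\]
Our choice of $L$ satisfies $L>\gamma$ and $L^2/(L^2-\gamma^2)=\Delta/\delta$. Eq.~\ref{e:key} now gives
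\[
\tr(I_d-K)\le E(|u|^2-L^2)_+\le\frac\Delta\delta\,E(|u|-\gamma)_+^2\le\Delta .
\]
As $K\preceq I_d$, the eigenvalues of $K$ are $1-\epsilon_j$ with $\epsilon_j\ge0$ and $\sum_j\epsilon_j\le\Delta$. Hence $\lambda_{\min}(K)\ge1-\Delta$ and $\tr K^{-1}\le d+\Delta/(1-\Delta)$. Apply Eq.~\ref{e:cons}.

(b) Let $T=\{|\varphi|=L\}$. Then $L^2P(T)\le\tr K\le d$, so $\gamma\sqrt{P(T)}\le1/2$. Outside $T$ we have $u=\varphi$, by Eq.~\ref{e:dich}. For a unit vector $a$, the Cauchy--Schwarz inequality on $T$ and on its complement gives
\[
1=E(a^T\psi)(a^Tu)\le\gamma\sqrt{P(T)}+\sqrt{a^TKa/\eta}.
\]
Hence $K\succeq(\eta/4)I_d$. Apply Eq.~\ref{e:cons} again.
\end{proof}

\subsection*{Proof of Theorem \ref{t:up}}
\begin{proof}
By uniqueness, $f^L$ shares the symmetries of $f$. The symmetric matrices $\I$, $J$ and $K$ thus commute with an irreducible group, and are multiples of the identity. Write $\I=\iota I_d$ and
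\[
k(L)=\frac{E\min(|u|,L)^2}{E|u|^2}=\frac{2}{d\iota}\int_0^Lt\,P(|u|>t)\,dt .
\]
This function is absolutely continuous and nondecreasing, with $k(0)=0$ and $k(\infty)=1$. Theorem~\ref{t:asy}(b) gives
\begin{equation}
\eff(\psi_L)\ge k(L),\qquad \gamma^*(\psi_L)\le\frac{L}{\iota k(L)}=\frac{dL}{E\min(|u|,L)^2}.
\label{e:sym}
\end{equation}
Choose $a$ with $k(a)=\eta'$. Let $\Gamma$ be the minimum of $L/\{\iota k(L)\}$ over $L\ge a$. It is attained, and at a minimizing $L$ we have $\eff(\psi_L)\ge\eta'$ and $\gamma^*(\psi_L)\le\Gamma$.

It remains to bound $\Gamma$. Since $t\ge\Gamma\iota k(t)$ for $t\ge a$,
\[
E(|u|-a)_+=\int_a^\infty\frac{d\iota\,k'(t)}{2t}\,dt
\le\frac{d}{2\Gamma}\int_a^\infty\frac{k'(t)}{k(t)}\,dt=\frac{d}{2\Gamma}\log\frac1{\eta'} .
\]
We also have $E|\psi|^2\le d/(\iota\eta)$ and $E\min(|u|,a)^2=d\iota\eta'$. Therefore
\[
d=E\psi^Tu\le E\{|\psi|\min(|u|,a)\}+\gamma E(|u|-a)_+
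\le d\sqrt{\eta'/\eta}+\frac{d\gamma}{2\Gamma}\log\frac1{\eta'} .
\]
Rearranging gives Eq.~\ref{e:up}. If $\eta'=\eta/\Pi^2$ with $\Pi=\Pi(\eta)$, then Eq.~\ref{e:pi} gives $\log(1/\eta')=2(\Pi-1)$. The factor in Eq.~\ref{e:up} is then $(\Pi-1)/(1-1/\Pi)=\Pi$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:low}}
\begin{proof}
We make much of $\nabla f$ divergence free. An estimating equation can use this part of the score, but a gradient is orthogonal to it. The building block is a planar dipole, the classical example showing that singular integrals are unbounded on $L^1$ \citep{stein}.

Fix $\Pi$ with $\max(1,\Pi')<\Pi<\Pi(\eta)$, and put $a=e^{2-2\Pi}<1$. Since $te^{1-t}$ decreases for $t>1$, we have $a\Pi^2>\eta$.

\vspace{0.1in}
\noindent\emph{Step 1: one dipole.} On $\R^2$ let $\nabla^\perp=(-\partial_2,\partial_1)^T$, and define the Lipschitz functions
\[
h_*(x)=\frac{x_1}{\max(1,|x|^2)},\qquad \chi_*(x)=\frac{x_2}{\max(1,|x|^2)} .
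\]
Let $v_*=2\mathbf{e}_1\mathbf 1\{|x|<1\}$, where $\mathbf e_i$ is the $i$th coordinate vector. Direct differentiation gives, almost everywhere,
\[
\nabla h_*=v_*+\nabla^\perp\chi_*,\qquad |\nabla h_*|=\min(1,|x|^{-2}).
\]
For a function $h$ on $\R^2$ put
\[
A(h)=\int|\nabla h|^2,\quad B(h)=\int|\nabla h|\min(|\nabla h|,a),\quad C(h)=\int\min(|\nabla h|,a)^2 .
\]
These functionals are continuous in $\nabla h$ for the $L^2$ norm. Integration in polar coordinates gives $\|v_*\|_1=2\pi$ and
\[
A(h_*)=2\pi,\qquad B(h_*)=2\pi a\{1+\tfrac12\log(1/a)\}=2\pi a\Pi,\qquad C(h_*)=2\pi a .
\]

\noindent\emph{Step 2: a smooth compactly supported version.} For $b\in\R^2$ with $|b|>1$, put $\tilde h=h_*(\cdot-b)-h_*(\cdot+b)$, and define $\tilde\chi$ and $v_0$ from $\chi_*$ and $v_*$ in the same way. As $|b|\to\infty$, the values of $A,B,C$ at $\tilde h$ tend to twice their values at $h_*$. This follows on approximating $\nabla h_*$ in $L^2$ by compactly supported fields.

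For fixed $b$, both $\tilde h$ and $\tilde\chi$ are $O(|x|^{-2})$ at infinity. Let $\zeta_r(x)=\zeta(x/r)$, where $\zeta$ is smooth, compactly supported and equal to one on the unit disc. For large $r$, the functions $h=\zeta_r\tilde h$ and $\chi=\zeta_r\tilde\chi$ satisfy
\begin{equation}
\nabla h=v_0+v_1+\nabla^\perp\chi,
\label{e:helm}
\end{equation}
where $v_1=\tilde h\nabla\zeta_r-\tilde\chi\nabla^\perp\zeta_r$. As $r\to\infty$, we have $\|v_1\|_1=O(1/r)$ and $\nabla h\to\nabla\tilde h$ in $L^2$.

Now convolve $h,\chi,v_0,v_1$ with a narrow smooth compactly supported density, keeping their names. Eq.~\ref{e:helm} persists, $v_0$ remains parallel to $\mathbf e_1$, and the $L^1$ norms do not increase. By choosing $b$, then $r$, and then the mollifier, we can make $(A,B,C)$ as close as we wish to $4\pi(1,a\Pi,a)$, with $\|v_0\|_1\le4\pi$ and $\|v_1\|_1$ as small as we wish. We fix a choice for which
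\begin{equation}
\frac{B^2}{AC}>\eta,\qquad \frac{B}{a(\|v_0\|_1+d\|v_1\|_1)}>\Pi' .
\label{e:choice}
\end{equation}
Take a square, of area $s$, that contains all the supports in its interior, and extend the four functions periodically. The symbols $A,B,C,\|v_0\|_1,\|v_1\|_1$ continue to denote integrals over one square. Regard the functions as defined on $\R^d$ through the first two coordinates, and pad the vector fields with zeros.

\vspace{0.1in}
\noindent\emph{Step 3: the model and the estimating equation.} Let $W$ be the group of signed permutation matrices. Let $p$ be a density that is the square of a smooth function with compact support in $\mathcal C=\{x_1>\dots>x_d>0\}$. For large $N$ define
\[
p_N(x)=c_N\,p(x)\{1+N^{-1/2}h(Nx)\},\qquad f=\frac1{|W|}\sum_{\sigma\in W}p_N\circ\sigma,
\]
where $c_N\to1$ normalizes $p_N$. The summands have disjoint supports. The density $f$ is smooth and compactly supported, and it satisfies (A1)--(A3). Since $\int|\nabla p|^2/p<\infty$,
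\[
\int\big|N^{-1/2}u(x)+(\nabla h)(Nx)\big|^2p_N(x)\,dx\to0 .
\]

On the support of $p$ put
\[
\varphi_0(x)=-(\nabla h)(Nx)\min\{1,a/|(\nabla h)(Nx)|\}.
\]
Extend it to $\mathcal C$ by multiplying the same formula by a smooth cutoff with compact support in $\mathcal C$. Then extend it to $\R^d$ by the rule $\varphi_0(\sigma x)=\sigma\varphi_0(x)$, with value zero at the remaining points. The result is bounded and Lipschitz. By symmetry, $E\varphi_0=0$ and $E\varphi_0u^T$ is a multiple of the identity.

For a continuous periodic function $G$, the integral $\int p(x)G(Nx)\,dx$ tends to the mean of $G$. Hence
\[
N^{-1}E|u|^2\to A/s,\qquad N^{-1/2}E\varphi_0^Tu\to B/s,\qquad E|\varphi_0|^2\to C/s .
\]
For large $N$, therefore, $\psi=d\varphi_0/E\varphi_0^Tu$ is an influence function, and
\begin{equation}
\eff(\psi)=\frac{(E\varphi_0^Tu)^2}{E|u|^2\,E|\varphi_0|^2}\to\frac{B^2}{AC},\qquad
\gamma^*(\psi)\le\frac{d\,a\,s}{N^{1/2}B}\{1+o(1)\}.
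\label{e:z}
\end{equation}

\noindent\emph{Step 4: decomposition of $\nabla f$.} We use Eq.~\ref{e:helm} and the identity
\[
p(x)(\nabla^\perp\chi)(Nx)=N^{-1}\big[\nabla^\perp\{p(x)\chi(Nx)\}-\chi(Nx)\nabla^\perp p(x)\big].
\]
They give
\[
\nabla p_N(x)=c_NN^{1/2}p(x)\{v_0(Nx)+v_1(Nx)\}+\nabla^\perp\{c_NN^{-1/2}p(x)\chi(Nx)\}+r_N(x),
\]
where $\|r_N\|_1=O(1)$. The $\nabla^\perp$ term is the row-wise divergence of an antisymmetric matrix field, and this property is preserved by orthogonal changes of coordinates. Summing over $W$, we obtain
\begin{equation}
\nabla f=U_0+U_1+\dv\Omega .
\label{e:dec}
\end{equation}
Here $\Omega$ is smooth, antisymmetric and compactly supported. The field $U_0$ collects the terms in $v_0$, and $U_1$ collects those in $v_1$ and $r_N$. All these fields, including $\Omega$, vanish where $f=0$. For $j=0,1$,
\[
\|U_j\|_1\le N^{1/2}\{\|v_j\|_1/s+o(1)\}.
\]
At each point $U_0$ is parallel to a coordinate axis, and the $d$ axes carry equal shares of its $L^1$ norm. So for a symmetric positive definite matrix $H$,
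\begin{equation}
\int|HU_0|=\frac{\|U_0\|_1}{d}\sum_{i=1}^d|H\mathbf e_i|\le\frac{\kappa\|U_0\|_1}{d}\tr H,\qquad
\int|HU_1|\le\|U_1\|_1\tr H .
\label{e:tr}
\end{equation}
We may take $\kappa=1$ if $H$ is a multiple of the identity, and $\kappa=\sqrt d$ in general.

\vspace{0.1in}
\noindent\emph{Step 5: the bound for all criteria.} Let $\ell$ be a regular criterion with $\gamma=\gamma^*(\ell)<\infty$. Take $\kappa=1$ if $\ell$ is isotropic and $\kappa=\sqrt d$ otherwise. Put
\[
\tau(\theta)=\tr J_\ell(\theta)=-\int\nabla_\theta\ell(x,\theta)^T\nabla f(x-\theta)\,dx .
\]
For almost every $(x,\theta)$ with $f(x-\theta)>0$, and every vector $z$,
\begin{equation}
|\nabla_\theta\ell(x,\theta)^Tz|\le\gamma|J_\ell(\theta)z|\le\gamma\tau(\theta)|z|.
\label{e:pt}
\end{equation}
For $\epsilon>0$ let $\omega(\theta)=\exp\{-\epsilon(1+|\theta|^2)^{1/2}\}$. Then $|\nabla\omega|\le\epsilon\omega$, and $0<\int\omega\tau<\infty$ by (C2) and (C3).

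Fix $x$. The field $\dv_\theta\{\omega(\theta)\Omega(x-\theta)\}$ is smooth and compactly supported. It is divergence free because $\Omega$ is antisymmetric. Its integral against $\nabla_\theta\ell(x,\cdot)$ is therefore zero, that is,
\[
\int\omega(\theta)\,\nabla_\theta\ell(x,\theta)^T(\dv\Omega)(x-\theta)\,d\theta
=\int\nabla_\theta\ell(x,\theta)^T\,\Omega(x-\theta)\nabla\omega(\theta)\,d\theta .
\]
By Eq.~\ref{e:pt}, the integral of the right side over $x$ is at most $\epsilon\gamma\|\Omega\|_1\int\omega\tau$ in absolute value. Here $\|\Omega\|_1$ is the integral of the operator norm. Combining this with Eqs.~\ref{e:dec}--\ref{e:pt} gives
\[
\int\omega\tau\le\gamma\Big(\frac{\kappa\|U_0\|_1}{d}+\|U_1\|_1+\epsilon\|\Omega\|_1\Big)\int\omega\tau .
\]
Cancel $\int\omega\tau$ and let $\epsilon\downarrow0$. Since $\kappa\geq1$,
\[
\gamma^*(\ell)\ge\frac{d}{\kappa(\|U_0\|_1+d\|U_1\|_1)}
\ge\frac{d\,s\,\{1-o(1)\}}{\kappa N^{1/2}(\|v_0\|_1+d\|v_1\|_1)},
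\]
where the $o(1)$ term does not depend on $\ell$. By Eqs.~\ref{e:choice} and~\ref{e:z}, for large $N$ we have $\eff(\psi)>\eta$ and $\gamma^*(\ell)\ge\Pi'\gamma^*(\psi)/\kappa$ for all such $\ell$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:sep}}
\begin{proof}
Let $p$ be a radial density that is the square of a smooth function supported in the unit ball, and write $y=|\nabla p|/p$ on $\{p>0\}$. Fix $L$ so large that
\[
b:=\int\min(y,L)^2p>\eta\int y^2p.
\]
Let $z_1,\dots,z_m$ be the nonzero points of $3\mathbb Z^d$ in a large cube $[-r,r]^d$. For $M\ge1$ put
\[
f(x)=c\Big\{p(Mx)+\sum_{j=1}^mp(x-z_j)\Big\},\qquad c=(m+M^{-d})^{-1}.
\]
The bumps have disjoint supports, and $f$ satisfies (A1)--(A3). We have
\[
E\min(|u|,L)^2\ge cmb,\qquad E|u|^2=c(m+M^{2-d})\int y^2p.
\]
Given $M$, take $m\ge M$ sufficiently large. Eq.~\ref{e:sym} then gives $\eff(\psi_L)\ge\eta$ and $\gamma^*(\psi_L)\le2dL/b$. The last bound does not depend on $M$.

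For a weight $w$, let $s=\esssup_{p>0} w(cp)\,y$. If $s=\infty$, then $\gamma^*(\psi_w)=\infty$. Otherwise, the essential supremum of $w(f)|u|$ on the narrow bump is $Ms$, while
\[
E\{w(f)|u|^2\}=c(m+M^{2-d})\int w(cp)\,y^2p\le2s\|\nabla p\|_1 .
\]
Hence $\gamma^*(\psi_w)\ge dM/(2\|\nabla p\|_1)$ for every $w$. The result follows on taking $M$ large.
\end{proof}

\subsection*{Proof of Theorem \ref{t:test}}
\begin{proof}
Let $G_n=n^{-1/2}\sum_i\varphi(X_i-\theta_0)$, which converges in distribution to $N(0,K)$. The criterion is Lipschitz in $\theta$ and almost surely differentiable at $\theta_0$. So Lemma 19.31 of \citet{vdv} and Eq.~\ref{e:taylor} give
\[
\sum_i\{\rho(X_i-\theta_0-t_n/\sqrt n)-\rho(X_i-\theta_0)\}=t_n^TG_n-\tfrac12t_n^TJt_n+o_P(1)
\]
for every random sequence $t_n=O_P(1)$. Take $t_n=\sqrt n(\hat\theta_n-\theta_0)=J^{-1}G_n+o_P(1)$. The statistic then equals $G_n^TJ^{-1}G_n+o_P(1)$, so the $\lambda_j$ are the eigenvalues of $J^{-1/2}KJ^{-1/2}$. They lie in $(0,1]$ by Theorem~\ref{t:asy}(b). In the setting of Theorem~\ref{t:gen}(a), $K\succeq(1-\Delta)I_d\succeq(1-\Delta)J$, which gives the lower bound.
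\end{proof}

\end{document}
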